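\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\KK}{\mathrm{K}}
\newcommand{\KA}{\mathrm{K}_{\mathcal{A}}}
\newcommand{\m}{\mathrm{M}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{MDL Prediction for Infinite Sequences: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Milovanov proposed to predict the bit that follows a string $x$ by the computable measure $Q$ that minimizes $3\KK(Q)-\log Q(x)$. He proved that the total squared error of this rule has finite expectation and is finite on every Martin-L\"of random sequence. We derive both statements from one inequality. Its proof consists of the Cauchy--Schwarz inequality, applied to a mixture of two measures, and a summation over the hypotheses. The bounds are smaller than the original ones, and the coefficient $3$ may be replaced by any computable $\lambda\ge1$, so ordinary two-part MDL is covered as well.
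\end{abstract}

\section{Introduction}

A \emph{semi-measure} is a function $S\colon\{0,1\}^*\to[0,1]$ with $S(x0)+S(x1)\le S(x)$ for all $x$. It is a \emph{measure} if equality always holds and $S(\Lambda)=1$, where $\Lambda$ is the empty string. As in~\cite{mil}, a \emph{computable} measure has rational values that some program outputs exactly. A \emph{description} of such a measure is an input on which a fixed optimal prefix-free machine prints a program for it. The length of a shortest description of $Q$ is denoted by $\KK(Q)$. We write $y\prec x$ if $y$ is a proper prefix of $x$, and put $P(b\cnd x)=P(xb)/P(x)$. Terms that condition on a string of $P$-measure zero are omitted from all sums, and $\log$ is the binary logarithm.

Suppose that bits are drawn from an unknown computable measure $P$. Having seen $x$, we want to estimate $P(0\cnd x)$. The classical estimate is $\m(0\cnd x)$, where $\m$ is a \emph{universal} semi-measure: it is lower semi-computable and dominates every other lower semi-computable semi-measure up to a constant factor. We may assume that $\m(\Lambda)=1$. This estimate is good on average, but it can fail on an individual random sequence.

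\begin{theorem}[Solomonoff~\cite{sol}]
If $P$ is a computable measure, then
\[
\sum_x P(x)\,(\m(0\cnd x)-P(0\cnd x))^2=O(\KK(P)).
\]
\end{theorem}

\begin{theorem}[Hutter and Muchnik~\cite{hm}]
For some choice of $\m$ and of a computable measure $P$, the difference $\m(0\cnd x)-P(0\cnd x)$ does not tend to zero along some sequence that is Martin-L\"of random with respect to $P$.
\end{theorem}

Milovanov~\cite{mil} showed that a minimum description length (MDL) rule avoids this failure. Fix a computable real $\lambda\ge1$; his choice is $\lambda=3$. A \emph{best explanation} of $x$ is a computable measure $Q$ with the least \emph{score}
\[
\lambda\KK(Q)-\log Q(x).
\]
The minimum is attained, since the uniform measure has a finite score and only finitely many measures can do as well. Choose a best explanation $Q$ for each $x$, breaking ties arbitrarily, and put $H(0\cnd x)=Q(0\cnd x)$.

We give a short proof of the main results of~\cite{mil}, in the following stronger form. Here $d(\omega\cnd P)=\sup_{x\prec\omega}\log(\m(x)/P(x))\ge0$ is the \emph{randomness deficiency} of an infinite sequence $\omega$.

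\begin{theorem}\label{th:mean}
If $P$ is a computable measure, then
\[
\sum_x P(x)\,(H(0\cnd x)-P(0\cnd x))^2\le 8\lambda\,2^{\KK(P)}.
\]
\end{theorem}

\begin{theorem}\label{th:ml}
If $\omega$ is Martin-L\"of random with respect to a computable measure $P$, and $D=d(\omega\cnd P)$, then
\[
\sum_{x\prec\omega}(H(0\cnd x)-P(0\cnd x))^2=O\bigl(2^{\KK(P)+(\KK(P)+D)/\lambda}\bigr),
\]
with a constant independent of $P$ and $\omega$. In particular, $H(0\cnd x)-P(0\cnd x)\to0$ along $\omega$.
\end{theorem}

\begin{remark}
For $\lambda=3$ our bounds are $24\cdot2^{\KK(P)}$ and $O(2^{(4\KK(P)+D)/3})$. The bounds in~\cite{mil} are $O(\KK(P)2^{3\KK(P)/2})$ and $O((\KK(P)+D)2^{(3\KK(P)+D)/2})$, where the deficiency differs from ours only by rounding. So Theorems 3, 4 and 7 of~\cite{mil} follow together with their estimates. It is noted in~\cite{mil} that the method used there works for $\lambda>2$. We do not know of an earlier proof of convergence on all random sequences for $1\le\lambda\le2$.
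\end{remark}

The proof in~\cite{mil} starts with a quantitative form of Vovk's theorem~\cite{vovk} on sequences that are random for two measures. It then bounds the complexity of the measures that can be selected along $\omega$, counts them, and applies Vovk's estimate to each. Finally, it sorts the sequences by deficiency and integrates with the help of a tail bound.

For the expectation alone there are other proofs. Poland and Hutter~\cite{ph} obtained $O(2^{\KK(P)})$ for $\lambda=1$ by passing through several auxiliary predictors. Li, Mao, Teng and Yang~\cite{lmty} obtained $O(\lambda2^{\KK(P)})$ for all $\lambda\ge1$, even under approximate minimization, so the order of the bound in Theorem~\ref{th:mean} is due to them. They charge each error to the selected hypothesis and sum over the hypotheses, as we do. For a single hypothesis they combine two estimates, one from a telescoping sum of affinities and one from a stopping argument based on~\cite{ph}.

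Our proof uses one lemma. The function $V$ in its proof is a version of Vovk's construction~\cite{vovk}, which Hutter and Muchnik~\cite[Lemma~4]{hm} applied to semi-measures that dominate $P$. What we add is to apply it to the pair $P$ and $P+wQ$, where $w$ is the prior weight of $Q$ relative to $P$, and then to subtract $P$. The remainder has mass at most $w$, so the contributions of all hypotheses can simply be added. There is no need to bound the complexity of the selected measures, to count them, or to integrate over deficiencies.

Section~\ref{sec:ml} contains the main inequality and Theorem~\ref{th:ml}. Section~\ref{sec:mean} deduces Theorem~\ref{th:mean}. Section~\ref{sec:enum}, which is not needed for these theorems, recovers the polynomial bounds of~\cite{mil} for enumerable classes.

\section{Errors on Martin-L\"of random sequences}\label{sec:ml}

We use three textbook facts~\cite{lv,suv}.

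First, Kraft's inequality gives $\sum_Q2^{-\KK(Q)}\le1$, where $Q$ runs over the computable measures.

Second, by the Schnorr--Levin theorem, $\omega$ is Martin-L\"of random with respect to a computable measure $P$ exactly when $d(\omega\cnd P)<\infty$.

The third fact is the universality of $\m$. Fix a shortest description of each computable measure. If an algorithm, given these descriptions of $P$ and $Q$, computes a semi-measure $S_{P,Q}$ to any precision, then
\begin{equation}\label{eq:univ}
\sum_{P,Q}2^{-\KK(P)-\KK(Q)}S_{P,Q}(x)\le c\,\m(x)
\end{equation}
for some constant $c$ and all $x$. Indeed, run the algorithm on all pairs $u,v$ of halting inputs of the prefix-free machine. Trim its lower approximations to semi-measures as in the construction of $\m$; this leaves true semi-measures unchanged. The sum of the results with weights $2^{-|u|-|v|}$ is a lower semi-computable semi-measure, and it majorizes the left side of~\eqref{eq:univ}.

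\begin{lemma}\label{lem:pair}
Let $P$ and $Q$ be measures and let $w>0$. Put
\[
R=P+wQ,\qquad L(x)=\sum_{y\prec x}(R(0\cnd y)-P(0\cnd y))^2.
\]
There is a semi-measure $S$, computable from $P$, $Q$ and $w$, such that
\[
L(x)\le2\ln\Bigl(1+w\,\frac{S(x)}{P(x)}\Bigr)\qquad\text{whenever }P(x)>0.
\]
\end{lemma}

\begin{proof}
Let $V(x)=\sqrt{P(x)R(x)}\,e^{L(x)/2}$ and $S=(V-P)/w$. Since $R\ge P$, we have $V\ge Pe^{L/2}$. This gives both $S\ge0$ and the required inequality. Also $V(\Lambda)=\sqrt{1+w}\le1+w$, so $S(\Lambda)\le1$.

As $P$ is a measure, it remains to check that $V(x0)+V(x1)\le V(x)$. If $P(x)=0$, both sides vanish. Otherwise let $p=P(0\cnd x)$ and $r=R(0\cnd x)$. Then
\[
V(x0)+V(x1)=V(x)\,e^{(p-r)^2/2}\bigl(\sqrt p\sqrt r+\sqrt{1-r}\sqrt{1-p}\,\bigr).
\]
By the Cauchy--Schwarz inequality, the last factor is at most
\[
\sqrt{(p+1-r)(r+1-p)}=\sqrt{1-(p-r)^2}\le e^{-(p-r)^2/2}.\qedhere
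\]
\end{proof}

Denote the error accumulated while reading $x$ by
\[
E(x)=\sum_{y\prec x}(H(0\cnd y)-P(0\cnd y))^2.
\]
Both theorems come from the next inequality.

\begin{proposition}\label{prop:main}
For every computable measure $P$ there is a semi-measure $S\le c\,2^{\KK(P)}\m$, with $c$ independent of $P$, such that
\[
E(x)\le8\lambda\,2^{\KK(P)}\Bigl(\frac{S(x)}{P(x)}\Bigr)^{1/\lambda}\qquad\text{whenever }P(x)>0.
\]
\end{proposition}

\begin{proof}
For each computable $Q$, apply Lemma~\ref{lem:pair} with $w_Q=2^{\lambda(\KK(P)-\KK(Q))}$ to get $R_Q$, $L_Q$ and $S_Q$. Let $S=\sum_Q2^{-\KK(Q)}S_Q$. By Kraft's inequality, $S$ is a semi-measure. Shortest descriptions of $P$ and $Q$ determine $w_Q$ by their lengths, so~\eqref{eq:univ} applies and $S\le c\,2^{\KK(P)}\m$.

Let $y\prec x$, and let $Q$ be the explanation chosen for $y$. Its score is at most that of $P$, which means $w_QQ(y)\ge P(y)$. Now $R_Q(0\cnd y)$ is the average of $P(0\cnd y)$ and $Q(0\cnd y)=H(0\cnd y)$ with weights proportional to $P(y)$ and $w_QQ(y)$. The second weight is at least one half, so
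\[
|H(0\cnd y)-P(0\cnd y)|\le2\,|R_Q(0\cnd y)-P(0\cnd y)|.
\]
Squaring and summing over $y\prec x$, we get
\begin{equation}\label{eq:sum}
E(x)\le4\sum_QL_Q(x)\le8\sum_Q\ln\Bigl(1+w_Q\frac{S_Q(x)}{P(x)}\Bigr).
\end{equation}
Since $\ln(1+z^\lambda)\le\lambda\ln(1+z)\le\lambda z$ for $z\ge0$, it follows that
\[
E(x)\le8\lambda\,2^{\KK(P)}\sum_Q2^{-\KK(Q)}\Bigl(\frac{S_Q(x)}{P(x)}\Bigr)^{1/\lambda}
\le8\lambda\,2^{\KK(P)}\Bigl(\frac{S(x)}{P(x)}\Bigr)^{1/\lambda}.
\]
The last step is Jensen's inequality for the concave function $t^{1/\lambda}$, with the unused weight $1-\sum_Q2^{-\KK(Q)}$ placed at $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ml}]
By the Schnorr--Levin theorem, $D$ is finite. Every $x\prec\omega$ has $P(x)>0$ and $S(x)/P(x)\le c\,2^{\KK(P)+D}$. Substitute this into Proposition~\ref{prop:main} and let the length of $x$ grow.
\end{proof}

\section{On the expected sum of squared errors}\label{sec:mean}

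\begin{proof}[Proof of Theorem~\ref{th:mean}]
The part of the series that comes from strings of length less than $n$ equals $\sum_{|x|=n}P(x)E(x)$. By Proposition~\ref{prop:main} and Jensen's inequality,
\[
\sum_{|x|=n}P(x)E(x)\le8\lambda\,2^{\KK(P)}\Bigl(\sum_{|x|=n}S(x)\Bigr)^{1/\lambda}\le8\lambda\,2^{\KK(P)}.\qedhere
\]
\end{proof}

\section{Prediction within an enumerable class}\label{sec:enum}

Let $\mathcal A=\{Q_0,Q_1,\dots\}$ be a list of measures such that a program for $Q_i$ can be computed from $i$. Assume that $\mathcal A$ contains every average $(Q_{i_1}+\dots+Q_{i_s})/s$, and that an index of this average can be computed from $i_1,\dots,i_s$. Put $\KA(Q)=\min\{\KK(i):Q_i=Q\}$, where $\KK(i)$ is prefix complexity. Let $H_{\mathcal A}$ predict by a measure $Q\in\mathcal A$ with the least score $3\KA(Q)-\log Q(x)$. The following is the content of Theorems 9 and 10 of~\cite{mil}. Constants in this section may depend on the list.

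\begin{theorem}\label{th:enum}
Let $P\in\mathcal A$ and $k=\KA(P)$. If $\omega$ is Martin-L\"of random with respect to $P$ and $D=d(\omega\cnd P)$, then
\[
\sum_{x\prec\omega}(H_{\mathcal A}(0\cnd x)-P(0\cnd x))^2=O((k+D+1)^8).
\]
Moreover, $\sum_xP(x)\,(H_{\mathcal A}(0\cnd x)-P(0\cnd x))^2=O((k+1)^8)$.
\end{theorem}

Let $\mathcal B$ consist of the measures that have the least score, and a finite one, for at least one string. We bound the size of $\mathcal B$ by the grouping argument of~\cite[Lemma~4]{mil}, applied to all strings at once.

\begin{lemma}\label{lem:few}
The set $\mathcal B$ contains $O((a+2)^6)$ measures $Q$ with $\KA(Q)=a$.
\end{lemma}

\begin{proof}
Enumerate without repetition the indices $i$ with $\KK(i)\le a$; there are at most $2^a$ of them. Cut the enumeration into consecutive blocks of size $2^j$. If there is a full block, then $j\le a$, and the block is determined by $a$, $j$ and a number written in $a-j$ bits. So the average $N$ of its measures satisfies
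\[
\KA(N)\le a-j+4\log(a+2)+c_0
\]
for a constant $c_0\ge0$. If $\KA(Q)=a$ and an index of $Q$ lies in this block, then $N\ge2^{-j}Q$. Hence, whenever $Q(x)>0$, the score of $N$ is below that of $Q$ by at least $2j-12\log(a+2)-3c_0$. Take the least $j$ that makes this number positive. Then $Q\notin\mathcal B$. So all the measures in question have indices in the last, incomplete block, whose size is less than $2^j=O((a+2)^6)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:enum}]
For $m\ge0$, Lemma~\ref{lem:few} gives
\begin{equation}\label{eq:poly}
\sum_{Q\in\mathcal B}\ln\bigl(1+2^{m-\KA(Q)}\bigr)=O((m+1)^8).
\end{equation}
Indeed, the term of a measure of complexity $a$ is at most $m+1$ if $a\le m$, and at most $2^{m-a}$ if $a>m$.

Use descriptions of indices as descriptions of measures. Then~\eqref{eq:univ} and~\eqref{eq:sum} hold for $H_{\mathcal A}$, with $\KA$ in place of $\KK$ and $w_Q=2^{3(k-\KA(Q))}$. In~\eqref{eq:sum} it is enough to sum over $Q\in\mathcal B$.

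For $x\prec\omega$, inequality~\eqref{eq:univ} gives $w_QS_Q(x)/P(x)\le c\,2^{4k+D-2\KA(Q)}$. So the first claim follows from~\eqref{eq:poly} with $m=4k+D+O(1)$.

For the second claim, average~\eqref{eq:sum} with respect to $P$ over the strings of length $n$. By Jensen's inequality, the average of the term of $Q$ is at most $\ln(1+w_Q)$. Now apply~\eqref{eq:poly} with $m=3k$ and let $n$ grow.
\end{proof}

\section{Open questions}

The proof of Theorem~\ref{th:mean} uses nothing about $\KK$ except Kraft's inequality. In that generality an exponential bound cannot be avoided~\cite{ph,lmty}. Whether a polynomial bound holds for prefix complexity and the class of all computable measures, a question raised in~\cite{mil}, is not settled by our argument. One may also ask whether, for a fixed $P$, the factor $2^{D/\lambda}$ in Theorem~\ref{th:ml} can be replaced by a polynomial in $D$.

\end{document}
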